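\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\rdeg}{\deg_{\mathrm r}}
\newcommand{\U}{\mathsf U}
\newcommand{\D}{\mathsf D}

\title{Polynomially Weighted Hierarchical Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A disjunctive hierarchical game without passers and dummies has at most two levels if it is weighted, and at most three if it is roughly weighted. We ask how many levels it can have when weights may be given to groups of up to $d$ players. The maximum is $O(d^2)$ and $\Omega(d^2/\log d)$. The same holds for rough weights if every winning coalition has more than $d$ players, and in that case all ties can be removed by weighting groups of $O(d^2)$ players. The largest threshold degree of such a game with $n$ players is $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. We also characterize the families of these games for which groups of bounded size suffice. Conjunctive games are treated by duality.
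\end{abstract}

\section{Introduction}

Organisations often let a few senior members do what would otherwise take many junior ones. Suppose that a vault may be opened by two directors, or by any four members of staff, directors included. If there are at least four junior members, this rule cannot be written as a weighted vote. It is easy to write, however, if a group may be worth more than the sum of its members. Give every person weight 1, give every pair of directors a bonus of 2, and set the quota at 4.

Rules of this kind were studied in secret sharing by Simmons (1990) and Tassa (2007). The players are divided into $m$ levels, and the $i$th of $m$ conditions asks for $k_i$ players from the top $i$ levels. A \emph{disjunctive} hierarchical game requires one of the conditions, and a \emph{conjunctive} one requires all of them. Apart from trivial levels, a weighted hierarchical game has at most two levels (Beimel, Tassa and Weinreb, 2008; Gvozdeva, Hameed and Slinko, 2013). Hameed and Slinko (2015) allowed ties at the quota to be broken arbitrarily, and showed that this gains just one more level. It is natural to ask how many levels are gained by bonuses and penalties for pairs, triples and larger groups, and how much tie-breaking then helps. We have not found this question in the literature.

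Weights on groups of at most $d$ players form a polynomial of degree at most $d$. The least $d$ that represents a game is its threshold degree, a notion going back to Minsky and Papert (1969). The version with ties is the weak degree of Aspnes, Beigel, Furst and Rudich (1994). We call these the \emph{degree} and the \emph{rough degree}. Both are preserved by duality. In this they differ from the dimension, which O'Dwyer and Slinko (2017) showed to be at most $m$ for conjunctive hierarchical games and exponential in $m$ for some disjunctive ones.

The closest lower bounds known to us concern conditions on disjoint sets of variables. Sherstov (2013) proved a logarithmic bound for a conjunction of two majorities. Minsky and Papert proved a bound of order $n^{1/3}$ for a conjunction of disjunctions in $n$ variables. We adapt their quadratic substitution to nested conditions, where it yields order $n^{1/2}$.

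This paper determines the largest number of levels up to a logarithmic factor. Consider disjunctive hierarchical games without passers and dummies. Such a game of degree $d$ has fewer than $336d^2$ levels, and order $d^2/\log d$ levels are attainable. A game of rough degree $d$ either has a winning coalition of at most $d$ players, or obeys the same bound and has degree $O(d^2)$. Every game with $n$ players has degree $O(\sqrt{n\log n})$, and some have degree, and even rough degree, $\Omega(\sqrt n)$. We also characterize the families of bounded degree and of bounded rough degree.

As a by-product, the threshold degree of the language of balanced parentheses on words of length $n$ is $n^{1/2+o(1)}$. For comparison, its bounded-error quantum query complexity is $n^{1-o(1)}$ (Ambainis et al., 2020).

\section{Preliminaries}

\subsection{Simple Games and Voting Polynomials}

A \emph{simple game} $G$ on $P=\{1,\ldots,n\}$ is a family of \emph{winning} coalitions closed under taking supersets. The other coalitions are \emph{losing}. We assume that $P$ wins and $\emptyset$ loses. A \emph{polynomial of degree at most $d$} on coalitions is a function
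\[
p(X)=\sum_{T\subseteq X,\ |T|\le d}w_T
\]
with real \emph{weights} $w_T$. Equivalently, it is a polynomial of degree at most $d$ in the characteristic vector of $X$. The number $-w_\emptyset$ plays the role of the quota.

\begin{definition}
A polynomial \emph{represents} $G$ if it is positive on winning coalitions and negative on losing ones. It \emph{roughly represents} $G$ if it is nonnegative on winning coalitions, nonpositive on losing ones, and nonzero on some coalition. The least degrees of such polynomials are the \emph{degree} $\deg G$ and the \emph{rough degree} $\rdeg G$.
\end{definition}

Clearly $1\le\rdeg G\le\deg G$. In degree one, monotonicity allows a negative weight of a player to be replaced by zero. So $\deg G=1$ means that $G$ is weighted, and $\rdeg G=1$ means that it is roughly weighted.

\subsection{Hierarchical Games and Duality}

Let $P=P_1\cup\dots\cup P_m$ be a partition into \emph{levels} of sizes ${\bf n}=(n_1,\ldots,n_m)$, and put $P_{\le i}=P_1\cup\dots\cup P_i$. Let ${\bf k}=(k_1,\ldots,k_m)$ be an increasing sequence of positive integers.

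\begin{definition}
A coalition $X$ wins in the \emph{disjunctive hierarchical game} $H_\exists({\bf n},{\bf k})$ if $|X\cap P_{\le i}|\ge k_i$ for some $i$. It wins in the \emph{conjunctive hierarchical game} $H_\forall({\bf n},{\bf k})$ if this holds for all $i$.
\end{definition}

For a disjunctive game put
\[
a_1=k_1-1,\qquad a_i=k_i-k_{i-1}\quad(i>1),\qquad b_i=n_i-a_i .
\]
We call the game \emph{nontrivial} if all $a_i$ and $b_i$ are positive. By Gvozdeva, Hameed and Slinko (2013), this says that the $m$ levels are pairwise inequivalent, that there are no passers (players who win alone), and that there are no dummies (players who never matter). The smallest winning coalitions then have $k_1$ players.

The winning coalitions of the \emph{dual} game $G^*$ are the complements of the losing coalitions of $G$. If $p$ represents or roughly represents $G$, then $X\mapsto-p(P\setminus X)$ does the same for $G^*$. Hence
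\begin{equation}\label{dual}
\deg G^*=\deg G,\qquad \rdeg G^*=\rdeg G .
\end{equation}
The same authors showed that the dual of $H_\forall({\bf n},{\bf k})$, written with inequivalent levels, is $H_\exists({\bf n},{\bf k}^*)$, where $k_i^*=n_1+\dots+n_i-k_i+1$. We call a conjunctive game nontrivial if its dual is.

\subsection{Some Facts about Polynomials}

The first lemma collects standard facts. Part (c) is the symmetrization of Minsky and Papert (1969).

\begin{lemma}\label{facts}
\begin{enumerate}
\item[(a)] Let $p$ have degree at most $d$ and be nonzero on some coalition. Then for every $X$ there is $X'$ with $|X\triangle X'|\le d$ and $p(X')\ne0$.
\item[(b)] Let $\Phi$ be a nonzero polynomial of degree at most $d$ on $\mathbb R^N$, and let $z\in\mathbb R^N$. Then $\Phi(z+\gamma)\neq0$ for some vector $\gamma$ of nonnegative integers with sum at most $d$.
\item[(c)] Let $p$ have degree at most $d$, let $X$ be a coalition, and let $F_1,\ldots,F_N$ be disjoint sets of players. The average of $p(X\triangle(Y_1\cup\dots\cup Y_N))$ over all $Y_j\subseteq F_j$ with $|Y_j|=z_j$ is given, for integers $0\le z_j\le|F_j|$, by a polynomial of degree at most $d$ in $z_1,\ldots,z_N$.
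\item[(d)] Let $\varphi$ be a univariate polynomial of degree at most $e$, and let $t_1<\dots<t_{e+2}$. If $(-1)^i\varphi(t_i)\ge0$ for all $i$, then $\varphi=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p(X\triangle Y)=\sum_{T\subseteq Y}w'_T$, where $w'_T=0$ for $|T|>d$. For (a), take $Y$ minimal with $w'_Y\neq0$. For (b), expand $\Phi(z+x)$ in the basis $\prod_j\binom{x_j}{\gamma_j}$ and take a minimal $\gamma$ with nonzero coefficient. For (c), a set $T$ made up of $e_j$ players from each $F_j$ lies in $\bigcup Y_j$ with probability $\prod_j\binom{z_j}{e_j}/\binom{|F_j|}{e_j}$. For (d), the divided difference $\sum_i\varphi(t_i)/\prod_{j\ne i}(t_i-t_j)$ is zero, and no two of its terms have opposite signs. So $\varphi$ has $e+2$ roots.
\end{proof}

Polynomials of the next kind are due to Kahn, Linial and Samorodnitsky (1996) and Buhrman, Cleve, de Wolf and Zalka (1999). We need their behaviour at negative arguments, so we recall the construction by products of Chebyshev polynomials (see also Sherstov, 2020).

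\begin{lemma}\label{cheb}
For integers $k\ge\ell\ge1$ there is a polynomial $q$ of degree at most $6\sqrt{k\ell}$ such that $q(y)\ge1$ for $y\le0$, and $|q(y)|\le2^{-\ell}$ for $y=1,\ldots,k$.
\end{lemma}

\begin{proof}
The Chebyshev polynomial $T_e$ is bounded by 1 in absolute value on $[-1,1]$, vanishes at $\cos(\pi/2e)$, and satisfies $T_e(1+x)\ge1+e^2x$ for $x\ge0$. For $c=1,\ldots,\ell$ put
\[
e_c=\lceil\sqrt{k/c}\,\rceil,\qquad \lambda_c=\frac{1-\cos(\pi/2e_c)}{c}\le\frac{\pi^2}{8ce_c^2}<\frac2k .
\]
Define
\[
A_c(y)=T_{e_c}(1-\lambda_cy),\qquad B(y)=\frac{T_{e_\ell}(1+(\ell-y)/k)}{T_{e_\ell}(1+\ell/k)},\qquad q=B^\ell A_1\cdots A_\ell .
\]
All factors are at least 1 for $y\le0$. Moreover $A_c(c)=0$, $|A_c|\le1$ on $[0,k]$, and $|B|\le1/2$ on $[\ell,k]$. The degree of $q$ is at most $2\ell\sqrt{k/\ell}+\sum_{c\le\ell}2\sqrt{k/c}\le6\sqrt{k\ell}$.
\end{proof}

The following result is used only in Theorem~\ref{bounded}.

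\begin{theorem}[Sherstov, 2013]\label{twomaj}
There is a constant $c_0>0$ with the following property. A polynomial in $x,y\in\{0,1\}^N$ that is negative when both $x$ and $y$ have at least $N/2$ ones, and positive otherwise, has degree at least $c_0\log N$.
\end{theorem}

\section{The Degree of Disjunctive Hierarchical Games. First Results}

From now on, unless stated otherwise, $H=H_\exists({\bf n},{\bf k})$ is a nontrivial game with $m$ levels and $n$ players.

\subsection{Words and Walks}

Fix a coalition $M$ with $a_i$ players of level $i$ for every $i$. This is the shift-maximal losing coalition on which the analysis of Hameed and Slinko (2015) rests. Number the players level by level, putting the members of $M$ first within each level. Write $\U$ for a member of $M$ and $\D$ for any other player. This gives the \emph{word} of the game,
\[
\omega(H)=\U^{a_1}\D^{b_1}\U^{a_2}\D^{b_2}\cdots\U^{a_m}\D^{b_m}.
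\]
A \emph{subword} is a subsequence, whose letters need not be adjacent.

A player is \emph{switched} in a coalition $X$ if he belongs to $X\triangle M$. The \emph{walk} of $X$ starts at height $S_0=0$ and reads the word from left to right. It goes up by one at a switched $\U$, goes down by one at a switched $\D$, and otherwise stays level. Its height $S_v$ after player $v$ is a polynomial of degree at most one in $X$. The height at the end of level $i$ is
\[
s_i=k_i-1-|X\cap P_{\le i}| .
\]
We also put $s_0=0$.

\begin{lemma}\label{walk}
A coalition is losing if and only if its walk never goes below zero.
\end{lemma}

\begin{proof}
A coalition loses if and only if all $s_i\ge0$. Within level $i$ the upward steps precede the downward ones, so the walk stays at or above $\min(s_{i-1},s_i)$.
\end{proof}

\begin{definition}
The \emph{thickness} $\theta$ of $H$ is the largest $N\ge0$ such that $\U^N\D^N\U^N\D^N$ is a subword of $\omega(H)$.
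\end{definition}

For a two-level game, $\theta=\min(a_1,b_1,a_2,b_2)$.

\subsection{Upper Bounds}

The rough weights of a game with passers have the following analogue.

\begin{proposition}\label{small}
$\rdeg H\le k_1$.
\end{proposition}

\begin{proof}
Give weight 1 to one set of $k_1$ players of the first level, and weight 0 to every other set.
\end{proof}

For the next bound we add up one polynomial for each condition, as Klivans and Servedio (2004) did for disjunctive normal forms.

\begin{proposition}\label{upper}
$\deg H\le6\sqrt{k_m\lceil\log_2 2m\rceil}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{cheb} with $k=k_m$ and $\ell=\lceil\log_22m\rceil\le m<k_m$. Each $s_i+1$ is an integer not exceeding $k_m$. So $\sum_{i=1}^mq(s_i+1)$ is at most $\frac12$ on losing coalitions, and at least $1-\frac{m-1}{2m}=\frac12+\frac1{2m}$ on winning ones. Subtracting $\frac12+\frac1{4m}$ gives a representation.
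\end{proof}

The last bound is useful when the thresholds are large.

\begin{proposition}\label{thin}
$\deg H\le2m\theta+2$.
\end{proposition}

\begin{proof}
Call a run $\U^{a_i}$ or $\D^{b_i}$ \emph{long} if its length exceeds $\theta$. There are no four long runs in the order $\U,\D,\U,\D$. For each $i$ with $b_i>\theta$, let $j(i)$ be the least $j\ge i$ such that $j=m$ or $a_{j+1}>\theta$. Let $J$ be the set of these indices $j(i)$. Call $j\in J$ \emph{early} if $a_1,\ldots,a_j\le\theta$, and \emph{late} otherwise.

Suppose that $j=j(i)<j(i')$. Then $a_{j+1}>\theta$ and $i'\ge j+1$, so $j(i')$ is late. If $j$ were late too, then $a_l>\theta$ for some $l\le j$, and $l\le i$ by the minimality of $j(i)$. The runs of lengths $a_l,b_i,a_{j+1},b_{i'}$ would then all be long, which is impossible. Thus $J$ has at most one early index $e$ and at most one late index $f$. A missing index is set to 0. Note that $s_e\le m\theta$ for every coalition.

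Put $Q=\prod_{i=1}^m\prod_{c=1}^{\theta}(s_i+c)^2$. Suppose that $X$ wins and $Q(X)\neq0$. Then every negative $s_i$ is less than $-\theta$. If $s_i$ is the first negative one, then $b_i>\theta$. A later return to a nonnegative value requires a long run of letters $\U$, so $s_{j(i)}<0$.

Hence $X$ loses if and only if $Q\ne0$, $s_f\ge0$ and $s_e\in\{0,\ldots,m\theta\}$. Since $Q$ takes nonnegative integer values, the polynomial
\[
\tfrac12-(2s_f+1)Q+K\prod_{c=0}^{m\theta}(s_e-c)^2
\]
represents $H$ for large $K$.
\end{proof}

\section{Hierarchical Games of a Given Degree}

\subsection{The strategy}

Minsky and Papert (1969) consider $r$ disjoint blocks of variables and let the number of ones in the $j$th block be a square such as $(t-2j)^2$. As $t$ runs through the integers, the blocks become empty one after another, and a representing polynomial has to keep changing sign. Each block needs order $r^2$ variables, so order $r^3$ are used in all.

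We let the \emph{height of the walk} in its $j$th valley be $(t-2j)^2-1$. Neighbouring heights differ by only $O(r)$, and only these differences have to be supplied by players. So $O(r^2)$ players are enough.

A rough representation could vanish on all the coalitions so obtained. To prevent this we first find a coalition near $M$ that is not tied, and then perturb the heights. The first step is the following lemma.

\begin{lemma}\label{untied}
Let $p$ roughly represent $H$ and have degree at most $d<k_1$. For every losing coalition $X$ there is a losing coalition $X'$ with $|X\triangle X'|\le2d$ and $p(X')<0$.
\end{lemma}

\begin{proof}
Delete the first $\min(d,|X|)$ players of $X$ to obtain $X^-$. By Lemma~\ref{facts}(a) there is $X'$ with $|X^-\triangle X'|\le d$ and $p(X')\ne0$. For every $i$,
\[
|X'\cap P_{\le i}|\le|X^-\cap P_{\le i}|+d=\max(d,|X\cap P_{\le i}|)<k_i .
\]
So $X'$ is losing, and $p(X')<0$.
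\end{proof}

\subsection{A forbidden subword}

\begin{proposition}\label{forbidden}
Let $d$ be a positive integer, and suppose that $\deg H\le d$, or that $\rdeg H\le d<k_1$. Then $(\D^{24d}\U^{24d})^{7d}$ is not a subword of $\omega(H)$.
\end{proposition}

\begin{proof}
There are a rough representation $p$ of degree at most $d$ and a losing coalition $X_0$ such that $p(X_0)\ne0$ and at most $2d$ players are switched in $X_0$. In the first case take any representation of degree at most $d$ and $X_0=M$. In the second apply Lemma~\ref{untied} to $M$. The walk of $X_0$ stays in $[0,2d]$.

Suppose that the subword occurs. Call its $7d$ factors $\D^{24d}\U^{24d}$ \emph{valleys}. The \emph{span} of a valley is the interval of $\omega(H)$ from its first letter to its last. The spans are disjoint, so at least $5d\ge4d+1$ of them contain no player switched in $X_0$. We use only those valleys.

Let $F_0$ consist of the $48d^2$ letters $\U$ of the first $2d$ of them. Number the next $r=2d+1$ of them $1,\ldots,r$. On the span of valley $j$ the walk of $X_0$ has a constant height $c_j\in[0,2d]$.

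\smallskip\noindent\textbf{Step 1. Averaging.}
Starting from $X_0$, switch in addition $\alpha_0$ letters of $F_0$, and in each valley $j$ switch $\beta_j$ letters $\D$ and $\alpha_j$ letters $\U$. Put
\[
g_0=\alpha_0,\qquad h_j=g_{j-1}-\beta_j,\qquad g_j=h_j+\alpha_j\qquad(1\le j\le r).
\]
The new walk is the walk of $X_0$ plus a second walk. The latter rises from 0 to $g_0$, falls to $h_j$ and rises to $g_j$ on the span of valley $j$, and is otherwise level. By Lemma~\ref{walk}, if all $g_j\ge0$, then
\begin{equation}\label{status}
\text{the new coalition wins}\iff h_j+c_j<0\ \text{ for some } j .
\end{equation}

The change of variables from $(\alpha,\beta)$ to $(g,h)$ is linear and invertible. By Lemma~\ref{facts}(c), the average of $p$ over all coalitions with given $(\alpha,\beta)$ is a polynomial $\Phi(g,h)$ of degree at most $d$. It is nonzero, because $\Phi(0,0)=p(X_0)$.

\smallskip\noindent\textbf{Step 2. A moving parabola.}
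Define
\begin{align*}
g_j(t)&=(t-2j-1)^2+9d+\gamma_j &&(0\le j\le r),\\
h_j(t)&=(t-2j)^2-1-c_j+\eta_j &&(1\le j\le r),
\end{align*}
and $\varphi(t)=\Phi(g(t),h(t))$. By Lemma~\ref{facts}(b) we can choose nonnegative integers $\gamma_j,\eta_j$, with total sum at most $d$, so that $\varphi(1)\ne0$. The degree of $\varphi$ is at most $2d$.

We check that for $t\in\{1,\ldots,2r\}$ these heights come from actual coalitions. All of them are integers, and
\[
0\le\alpha_0=g_0(t)\le(4d+1)^2+10d\le48d^2 .
\]
For $j\ge1$ put $u=t-2j$, so that $|u|\le4d+1$. Then
\begin{align*}
\beta_j&=g_{j-1}(t)-h_j(t)=2u+2+9d+c_j+\gamma_{j-1}-\eta_j,\\
\alpha_j&=g_j(t)-h_j(t)=-2u+2+9d+c_j+\gamma_j-\eta_j .
\end{align*}
Both lie between $0$ and $20d+4\le24d$, as required. Also $g_j(t)\ge0$, so (\ref{status}) applies.

\smallskip\noindent\textbf{Step 3. Counting signs.}
We have $h_j(t)+c_j=(t-2j)^2-1+\eta_j$. For odd $t\in\{1,\ldots,2r\}$ this is nonnegative for every $j$. All the averaged coalitions then lose, and $\varphi(t)\le0$. If $\eta_j=0$ and $t=2j$, they all win, and $\varphi(t)\ge0$.

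At least $r-d=d+1$ indices $j$ have $\eta_j=0$. The points $2j-1$ and $2j$ for $d+1$ such indices are $2d+2$ points at which $\varphi$ is alternately nonpositive and nonnegative. By Lemma~\ref{facts}(d), $\varphi=0$. This contradicts $\varphi(1)\ne0$.
\end{proof}

\subsection{Removing ties}

When the subword is absent, a polynomial of small degree can detect the coalitions that win narrowly.

\begin{lemma}\label{detector}
Let $L,R,e$ be positive integers, and suppose that $(\D^L\U^L)^R$ is not a subword of $\omega(H)$. Then there is a nonnegative polynomial $Z$ of degree at most $4R(L+e)$ that is positive on all losing coalitions and vanishes on every winning coalition whose walk never goes below $-e$.
\end{lemma}

\begin{proof}
Cut the word after $L$ letters $\D$ have been read, then after $L$ further letters $\U$, then after $L$ further letters $\D$, and so on. Fewer than $2R$ cuts are made. So there are at most $2R$ pieces, each with at most $L$ letters $\D$ or at most $L$ letters $\U$.

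Let $Z$ be the product of the following factors over all nonempty pieces:
\begin{itemize}
\item $(S_v+c)^2$ for $c=1,\ldots,e$, where $v$ is the last player of the piece;
\item if the piece has at most $L$ letters $\D$, the factor $(S_v+1)^2$ for each such letter $v$;
\item otherwise, the factor $(S_{v-1}+1)^2$ for each player $v$ of the piece with letter $\U$.
\end{itemize}
The degree is as claimed, and $Z>0$ on losing coalitions by Lemma~\ref{walk}.

Now take a winning coalition whose walk never goes below $-e$. If the walk is negative at the end of a piece, a factor of the first kind vanishes. If not, it is negative inside a piece that it enters and leaves at nonnegative heights. In that piece it steps from $0$ to $-1$ at some $\D$, and from $-1$ to $0$ at some $\U$. So a factor of the second or third kind vanishes.
\end{proof}

\begin{proposition}\label{ties}
If $\rdeg H\le d<k_1$ for an integer $d$, then $\deg H\le1500d^2$.
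\end{proposition}

\begin{proof}
Let $p$ be a rough representation of degree at most $d$. By Proposition~\ref{forbidden} we may apply Lemma~\ref{detector} with $L=24d$, $R=7d$ and $e=2d$. This gives $Z$ of degree at most $728d^2$.

Fix a losing coalition $X$, take $X'$ from Lemma~\ref{untied}, and put $T=X\triangle X'$. For any coalition $V$ let $\sigma(V)=(V\setminus T)\cup(X'\cap T)$, and define
\[
p_X(V)=p(\sigma(V))\,Z(V)\,Z(\sigma(V)).
\]
Since $\sigma$ only fixes some variables, $p_X$ has degree at most $d+1456d^2\le1500d^2$. Since $\sigma(X)=X'$, we have $p_X(X)<0$.

The walks of $V$ and $\sigma(V)$ differ by at most $2d$ everywhere. If one of these coalitions wins and the other loses, the walk of the winner never goes below $-2d$, and so $p_X(V)=0$. If both win, then $p_X(V)\ge0$, and if both lose, then $p_X(V)\le0$.

Therefore the sum of the $p_X$ over all losing $X$ is negative on every losing coalition and nonnegative on every winning one. Adding a small positive constant gives a representation of $H$.
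\end{proof}

\subsection{Main Results}

We can now answer the question about the number of levels.

\begin{theorem}\label{levels}
\begin{enumerate}
\item[(i)] Let $H$ be a nontrivial $m$-level disjunctive hierarchical game and $d$ a positive integer. If $\deg H\le d$, or if $\rdeg H\le d<k_1$, then $m<336d^2$. In particular,
\[
\deg H>\sqrt m/19,\qquad \rdeg H\ge\min(k_1,\sqrt m/19).
\]
\item[(ii)] For every sufficiently large $d$ there is such a game with $\deg H\le d<k_1$ and with $\lfloor d^2/(100\log_2d)\rfloor$ levels.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Every level contains both letters. So every word of length $m$ is a subword of $\omega(H)$. The word excluded by Proposition~\ref{forbidden} has length $336d^2$.

(ii) For the stated $m$ take ${\bf n}=(d+1,2,\ldots,2)$ and ${\bf k}=(d+1,d+2,\ldots,d+m)$. This game is nontrivial, and $\lceil\log_22m\rceil\le2\log_2d$. By Proposition~\ref{upper},
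\[
(\deg H)^2\le72(d+m)\log_2d\le72d\log_2d+0.72d^2,
\]
which is at most $d^2$ for large $d$.
\end{proof}

The condition $d<k_1$ cannot be weakened. By Proposition~\ref{small}, a game with $k_1\le d$ has rough degree at most $d$ whatever its number of levels.

\begin{theorem}\label{players}
Every nontrivial disjunctive hierarchical game with $n$ players has degree at most $6\sqrt{n\lceil\log_2n\rceil}$. For every $n\ge3$ there is one with $\deg H\ge\rdeg H\ge\sqrt{\lfloor n/3\rfloor}/19$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{upper}, since $k_m\le n$ and $2m\le n$. For the lower bound take $m=\lfloor n/3\rfloor$, $n_1=k_1=n-2(m-1)$, and $n_i=2$, $k_i=k_1+i-1$ for $i>1$. Then $k_1>m$, and Theorem~\ref{levels}(i) applies.
\end{proof}

The next theorem limits the effect of tie-breaking in each individual game.

\begin{theorem}\label{rough}
Every nontrivial disjunctive hierarchical game satisfies
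\[
\min\Bigl(k_1,\sqrt{(\deg H)/1500}\Bigr)\le\rdeg H\le\min(k_1,\deg H).
\]
\end{theorem}

\begin{proof}
Combine Propositions~\ref{small} and~\ref{ties}.
\end{proof}

\begin{theorem}\label{bounded}
On any family of nontrivial disjunctive hierarchical games,
\begin{enumerate}
\item[(i)] the degree is bounded if and only if $m+\theta$ is bounded;
\item[(ii)] the rough degree is bounded if and only if $\min(k_1,m+\theta)$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In view of Proposition~\ref{thin} and Theorem~\ref{levels}, it remains to bound $\theta$ in terms of the degree. Take a subword $\U^\theta\D^\theta\U^\theta\D^\theta$ with $\theta\ge1$. Given $x,y\in\{0,1\}^\theta$, switch the letters indicated by $x$ in the first and fourth blocks, a fixed set of $\lceil\theta/2\rceil$ letters in the second, and the letters indicated by $y$ in the third. Switch nothing else.

After the second and fourth blocks the heights are $|x|-\lceil\theta/2\rceil$ and $|y|-\lceil\theta/2\rceil$, where $|x|$ is the number of ones in $x$. So the coalition loses if and only if $|x|\ge\theta/2$ and $|y|\ge\theta/2$. Theorem~\ref{twomaj} gives $\deg H\ge c_0\log\theta$.

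(ii) This follows from (i) and Theorem~\ref{rough}.
\end{proof}

The conjunctive case requires no further work.

\begin{theorem}
Theorems~\ref{levels}--\ref{bounded} hold for nontrivial conjunctive hierarchical games, with $k_1$ replaced by $n_1-k_1+1$ and $\theta$ by the thickness of the dual game.
\end{theorem}

\begin{proof}
Duality preserves $n$ and $m$ and, by (\ref{dual}), both degrees. The first threshold of the dual is $n_1-k_1+1$.
\end{proof}

We finish with two consequences. The first says that many levels require many weights, however large the weighted groups may be. It uses a random restriction, in the manner of Krause and Pudl\'ak (1997).

\begin{corollary}
Every polynomial that represents a nontrivial $m$-level disjunctive hierarchical game has at least $\frac19(3/2)^{\sqrt m/76}$ nonzero weights. If the game has $n$ players, then $2^{O(\sqrt n\log^{3/2}n)}$ nonzero weights suffice.
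\end{corollary}

\begin{proof}
The second statement follows from Theorem~\ref{players}. For the first, choose one $\U$ and one $\D$ in each level, and fix all other players as in $M$. Independently in each level, with probability $1/3$ each, put only the chosen $\U$ into the coalition, or only the chosen $\D$, or leave both players free.

The number $m'$ of free levels has mean $m/3$ and is at most $m$. Hence $m'\ge m/4$ with probability at least $1/9$. In that event the remaining game has word $(\U\D)^{m'}$, and its degree exceeds $\sqrt m/38$. So some set $T$ with $w_T\ne0$ has no member fixed outside the coalition, and contains chosen players from more than $\sqrt m/76$ levels. For any one such $T$ this has probability at most $(2/3)^{\sqrt m/76}$. The union bound completes the proof.
\end{proof}

\begin{corollary}
For even $N$, the least degree of a polynomial that is negative on the balanced strings of $N$ parentheses and positive on the other strings is $\Omega(\sqrt N)$ and $O(\sqrt{N\log N})$.
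\end{corollary}

\begin{proof}
Let $E_i$ be the excess of opening over closing parentheses among the first $i$ symbols. A string is balanced if and only if $E_1,\ldots,E_N$ and $-E_N$ are all nonnegative. The proof of Proposition~\ref{upper}, applied to these $N+1$ linear functions with $k=N+1$, gives the upper bound.

For the lower bound take the game with word $(\U\D)^m$, where $m=\lfloor N/8\rfloor$. Write \texttt{()} for an unswitched player, \texttt{((} for a switched $\U$, and \texttt{))} for a switched $\D$. Append the mirror image of this string, so that its heights are retraced back to zero, and pad with copies of \texttt{()} to length $N$. By Lemma~\ref{walk} the result is balanced if and only if the coalition loses. Each symbol depends on at most one player, so Theorem~\ref{levels} applies.
\end{proof}

\section{Conclusion and Further Research}

Weights on groups of at most $d$ players can describe hierarchies with $d^{2-o(1)}$ nontrivial levels, and never with more than $O(d^2)$. For disjunctive games tie-breaking does not change this, unless at most $d$ players can win by themselves. This exception is the counterpart of the games with passers in the classification of Hameed and Slinko (2015).

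We have not closed the logarithmic gap. It is enough to study the game with ${\bf n}=(2,\ldots,2)$ and ${\bf k}=(2,3,\ldots,m+1)$, since its word $(\U\D)^m$ is a subword of the word of every nontrivial $m$-level disjunctive game. Is its degree of order $\sqrt m$, of order $\sqrt{m\log m}$, or in between? It would also be interesting to know whether the quadratic bound in Proposition~\ref{ties} can be made linear.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Ambainis, A., Balodis, K., Iraids, J., Khadiev, K., K\c{l}evickis, V., Pr\=usis, K., Shen, Y., Smotrovs, J., \& Vihrovs, J. (2020). Quantum lower and upper bounds for 2D-grid and Dyck language. arXiv:2007.03402.
\item Aspnes, J., Beigel, R., Furst, M., \& Rudich, S. (1994). The expressive power of voting polynomials. \emph{Combinatorica}, 14, 135--148.
\item Beimel, A., Tassa, T., \& Weinreb, E. (2008). Characterizing ideal weighted threshold secret sharing. \emph{SIAM Journal on Discrete Mathematics}, 22, 360--397.
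\item Buhrman, H., Cleve, R., de Wolf, R., \& Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. \emph{Proceedings of FOCS}, 358--368.
\item Gvozdeva, T., Hameed, A., \& Slinko, A. (2013). Weightedness and structural characterization of hierarchical simple games. \emph{Mathematical Social Sciences}, 65, 181--189.
\item Hameed, A., \& Slinko, A. (2015). Roughly weighted hierarchical simple games. \emph{International Journal of Game Theory}, 44, 295--319. arXiv:1205.2152.
\item Kahn, J., Linial, N., \& Samorodnitsky, A. (1996). Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 16, 465--477.
\item Klivans, A., \& Servedio, R. (2004). Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{Journal of Computer and System Sciences}, 68, 303--318.
\item Krause, M., \& Pudl\'ak, P. (1997). On the computational power of depth-2 circuits with threshold and modulo gates. \emph{Theoretical Computer Science}, 174, 137--156.
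\item Minsky, M., \& Papert, S. (1969). \emph{Perceptrons}. MIT Press.
\item O'Dwyer, L., \& Slinko, A. (2017). Growth of dimension in complete simple games. \emph{Mathematical Social Sciences}, 90, 2--8. arXiv:1605.05114.
\item Sherstov, A. (2013). The intersection of two halfspaces has high threshold degree. \emph{SIAM Journal on Computing}, 42, 2329--2374. The result used here is Theorem 1.10 of arXiv:0910.1862.
\item Sherstov, A. (2020). Algorithmic polynomials. \emph{SIAM Journal on Computing}, 49, 1173--1231.
\item Simmons, G. (1990). How to (really) share a secret. \emph{Proceedings of CRYPTO '88}, 390--448.
\item Tassa, T. (2007). Hierarchical threshold secret sharing. \emph{Journal of Cryptology}, 20, 237--264.
\end{list}

\end{document}
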